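\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\lf}[1]{\overleftarrow{#1}}
\newcommand{\rt}[1]{\overrightarrow{#1}}

\title{A taking-and-merging game with regular outcomes\\
and PSPACE-complete Grundy values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A taking-and-merging game is played on words over $\{\ta,\tb\}$: a move deletes
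a factor $\ta^k$ or $\tb^\ell$ taken from a fixed finite list. We construct such
a game whose losing positions are recognized by a three-state automaton, while
its Grundy values are unbounded and its words of Grundy value~$3$ form a
PSPACE-complete language. Thus both conclusions of Waldmann's theorem on
taking-and-breaking games fail when piles can merge. We deduce a second
two-letter taking-and-merging game in which deciding the winner is
PSPACE-complete. We also show that the words of value~$1$ in the game
$\{\ta,\ta^2,\tb,\tb^2\}$ do not form a regular language. These results answer
two questions of Duch\^ene, Marsault, Parreau and Rigo.

Finally, we prove their conjecture on general length-reducing rewrite games over
arbitrary finite alphabets: it is undecidable whether the winning positions form
a regular language.
\end{abstract}

\section{Introduction}

In the \emph{rewrite games} of Waldmann~\cite{Wal}, a position is a finite word,
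and a move applies one rule $u\to v$ of a fixed finite terminating rewrite
system. Two players alternate, and the one left without a move loses. The
positions reachable in one move from $w$ are its \emph{options}. The
\emph{Grundy value} $\g(w)$ is the least non-negative integer that is not the
value of an option. The words of value $i$ form the \emph{Grundy language}
$\LL_i$. In particular, $\LL_0$ consists of the $\PP$-positions, those that the
player to move loses. The other values matter as soon as several positions are
played side by side, since the value of such a sum is the nim-sum of the values
of its terms~\cite{Sie}.

Games in which a player takes tokens from a pile and breaks the rest into
smaller piles can be written as rewrite games. In this way Waldmann turned Guy's
periodicity conjecture for octal games into a statement about regular languages.
He also showed that, for these games, the outcomes control all the Grundy values
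(see also \cite[Thm.~18]{DMPR}).

\begin{theorem}[{Waldmann \cite[Thm.~6]{Wal}}]\label{th:wal}
If the $\PP$-positions of a taking-and-breaking game form a regular language,
then the game has finitely many Grundy values and each $\LL_i$ is regular.
\end{theorem}

\subsection*{Taking-and-merging games}

Duch\^ene, Marsault, Parreau and Rigo~\cite{DMPR} considered the opposite
operation on piles. In a \emph{taking-and-merging game}, every rule is
$\ta^k\to\varepsilon$ or $\tb^\ell\to\varepsilon$, and the game is denoted by
its set of left-hand sides. A \emph{run} is a maximal block of equal letters.
When a run disappears, its two neighbors merge.

These authors computed the Grundy function of several games by finite automata,
and showed that $\LL_0$ is not regular when both letters have rules and all
exponents exceed~$1$. For $\{\ta,\ta^2,\tb,\tb^2\}$ they found that $\LL_0$ is
regular, although their computations kept producing new Grundy values. This led
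them to ask whether Theorem~\ref{th:wal} survives merging.

\begin{question}[{\cite[Question 20]{DMPR}}]\label{q:reg}
Does $\{\ta,\ta^2,\tb,\tb^2\}$ have a non-regular Grundy language?
\end{question}

\begin{question}[{\cite[Question 21]{DMPR}}]\label{q:unb}
Can a taking-and-merging game have a regular set of $\PP$-positions and
unbounded Grundy values?
\end{question}

We answer both questions positively. Our main result shows that the gap between
outcomes and values can be much wider than they suggest. Words are written
letter by letter, and completeness refers to polynomial-time many-one
reductions.

\begin{theorem}\label{th:main}
There is a taking-and-merging game over $\{\ta,\tb\}$ such that
\begin{enumerate}
\item[(i)] $\LL_0=\{w : |w|_\ta\equiv|w|_\tb \pmod 3\}$;
\item[(ii)] every integer $n\ge1$ is the Grundy value of a word of length $O(n)$;
\item[(iii)] the language $\LL_3$ is PSPACE-complete.
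\end{enumerate}
\end{theorem}

A play from $w$ has at most $|w|$ moves. Hence, in every taking-and-merging
game, $\g(w)\le|w|$ and $\g$ is computable in polynomial space. The order of
growth in~(ii) and the complexity in~(iii) are therefore the largest possible.
The theorem also settles the worst-case complexity of finding the winner.

\begin{corollary}\label{cor:P}
There is a taking-and-merging game over $\{\ta,\tb\}$ whose set of
$\PP$-positions is PSPACE-complete.
\end{corollary}

The closest earlier result is due to Burke, Ferland and Teng~\cite{BFT}. They
proved that the Grundy values of Undirected Geography are PSPACE-hard to
compute, although its outcomes are computable in polynomial time by matching
algorithms. Theorem~\ref{th:main} gives this separation on binary words, with
outcomes computed by a counter modulo~$3$. Like them, we hide a hard game among
positions that all have an option of value~$0$.

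For games on words, non-context-free sets of $\PP$-positions are known for
multihop duotaire~\cite{ME}, for StrNim on three letters~\cite{MYS}, and for
factor deletion with infinitely many rules~\cite{II}. Subtraction games on a
fixed number of piles can simulate computations~\cite{LW}, and can be
PSPACE-hard when the piles are written in binary~\cite{GV}; there, a single move
acts on several piles. We know of no earlier PSPACE-hardness result for
taking-and-merging games.

Section~\ref{sec:ternary} studies the values $0$ and $1$ in a family of games
and answers Question~\ref{q:reg}. Section~\ref{sec:margin} shows that the higher
values of these games contain a more flexible game, the margin game. We use it
to obtain unbounded values in Section~\ref{sec:unb} and PSPACE-hardness in
Section~\ref{sec:pspace}. Section~\ref{sec:und} is independent of the others and
proves the undecidability conjecture of~\cite{DMPR}. No proof relies on computer
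calculations.

\section{The first two Grundy languages}\label{sec:ternary}

We call a taking-and-merging game \emph{ternary} if it contains
$\ta,\ta^2,\tb,\tb^2$ and all its other exponents are congruent to $2$
modulo~$3$. In this section the game is ternary. Unless stated otherwise,
congruences are modulo~$3$. We put
\[
\eta(w)=|w|_\tb-|w|_\ta .
\]
The first lemma is \cite[Prop.~19]{DMPR}, whose proof is unaffected by the
additional rules.

\begin{lemma}\label{lem:zero}
We have $\g(w)=0$ if and only if $\eta(w)\equiv0$.
\end{lemma}

\begin{proof}
Every move changes $\eta$ modulo $3$. If $\eta(w)\equiv1$, one reaches
$\eta\equiv0$ by deleting a $\tb$, or by deleting $\ta^2$ if there is no $\tb$.
The case $\eta(w)\equiv2$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:cube}
For every word $w$, we have $\g(\ta^3w)=\g(\tb^3w)=\g(w)$.
\end{lemma}

\begin{proof}
We treat $\ta^3w$, by induction on $|w|$. Write $w=\ta^xu$, where $u$ does not
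begin with $\ta$. The options of $\ta^3w$ are the words $\ta^3w'$, with $w'$ an
option of $w$, and possibly some words $\ta^ru$ with $r\le2$ and $r\not\equiv x$.
By induction, the former have the same values as the options of $w$, and
$\g(w)=\g(\ta^{x\bmod3}u)$. One of the two words $\ta^ru$ and $\ta^{x\bmod3}u$
is an option of the other, so $\g(\ta^ru)\ne\g(w)$. The least missing value is
thus $\g(w)$.
\end{proof}

A \emph{ballot word} is a word $w$ that begins with $\ta$, satisfies
$\eta(w)\equiv2$, and whose prefixes of length at least~$2$ all have $\eta\ge0$.

\begin{lemma}\label{lem:ballot}
Every ballot word has Grundy value $1$.
\end{lemma}

\begin{proof}
Let $w=\ta v$ be a ballot word, so that every non-empty prefix of $v$ has
$\eta\ge1$. We use induction on $|w|$. As $\g(w)\neq0$, it suffices to show that
no option has value~$1$.

Deleting a single $\ta$, or several $\tb$'s, gives value $0$. Any other move
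deletes a single $\tb$ or several $\ta$'s from $v$. It gives a word $\ta v'$ with
$\eta(v')\equiv2$, where every prefix of $v'$ has $\eta\ge0$. If $v'$ contains
an $\ta$, delete its first $\ta$. Otherwise $v'=\tb^j$ with $j\equiv2$, and we
delete $\tb^2$. In both cases we obtain a shorter ballot word, so
$\g(\ta v')\ne1$.
\end{proof}

The \emph{reflection} of a word is obtained by reversing it and exchanging the
letters. Exchanging the letters in the rules of a ternary game gives a ternary
game. Hence Lemma~\ref{lem:cube} also holds at the right end of a word, and the
reflection of a ballot word has value~$1$.

\begin{proposition}\label{prop:L1}
In every ternary game, and in particular in $\{\ta,\ta^2,\tb,\tb^2\}$, the
language $\LL_1$ is not regular.
\end{proposition}

\begin{proof}
Let $w=\ta\tb^{3i+2}\ta^{3j}\tb$ with $i,j\ge1$. If $i\ge j$, then $w$ is a
ballot word. If $i<j$, then its option $\ta\tb^{3i+1}\ta^{3j}\tb$ is the
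reflection of the ballot word $\ta\tb^{3j}\ta^{3i+1}\tb$. So $w\in\LL_1$ exactly
when $i\ge j$, which no finite automaton can test.
\end{proof}

\section{Margin games}\label{sec:margin}

On suitable words, Lemmas~\ref{lem:zero} and~\ref{lem:ballot} dispose of every
move that does not reverse the sign of $\eta$. The remaining moves form the
following game.

\begin{definition}
Let $K$ and $L$ be finite sets of positive integers congruent to $2$. A position
of the \emph{margin game} $(K,L)$ consists of a word over $\{\ta,\tb\}$, the
\emph{board}; the player to move, Alice or Bob; a positive integer $m\equiv1$,
the \emph{margin}; and at most one \emph{coupon} for each player, which is a
positive integer congruent to $2$.

Alice may delete a factor $\ta^k$ with $k\in K$, and Bob may delete a factor
$\tb^k$ with $k\in L$. A player holding a coupon $k$ may instead discard it. In
each case the move has \emph{size} $k$, and it is legal only if $k>m$. The
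opponent then plays with margin $k-m$.
\end{definition}

As the player to move is part of the position, each position $P$ has a Grundy
value $g(P)$. A deletion is \emph{whole} if it removes an entire run, and
\emph{partial} otherwise.

\begin{example}
Let $K=L=\{5,8\}$, and let Bob play on $\ta^4\tb^5\ta^4$ with margin $1$ and no
coupons. His only move gives Alice the board $\ta^8$ with margin $4$. She has a
partial deletion and a whole one, and both end the game.
\end{example}

\subsection{Embedding into a ternary game}

Let $G(K,L)$ be the ternary game
$\{\ta,\ta^2,\tb,\tb^2\}\cup\{\ta^{7k}:k\in K\}\cup\{\tb^{7k}:k\in L\}$.

\begin{theorem}\label{th:embed}
For each position $P$ of the margin game $(K,L)$ there is a word $W$ whose value
in $G(K,L)$ is $g(P)+2$. If the margin and the coupons are written in unary,
then $W$ has linear length and is computable in polynomial time.
\end{theorem}

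\begin{proof}
Let $C$ be the board with every letter repeated seven times. An \emph{encoding}
of $P$ is a word
\[
W=U\,(\ta\tb^6)^N\ta\,(\tb^2\ta)^p\;C\;(\tb\ta^2)^q\,\tb(\ta^6\tb)^N\,V ,
\qquad N\ge|C|+2 ,
\]
as follows. If Bob has a coupon $\gamma$, then $U=\ta(\tb^6\ta^3)^t\tb^3$ with
$\eta(U)=3t+2=7\gamma$; otherwise $U$ is empty. The word $V$ is the reflection
of the word defined in the same way from Alice's coupon. The integers $p,q\ge0$
are such that $\eta(W)=7m$ if Bob is to move, and $\eta(W)=-7m$ otherwise.
Clearly an encoding of linear length can be computed.

We prove that $\g(W)=g(P)+2$ for every encoding, by induction on $|W|$. By
reflection, assume that Bob is to move. The runs that meet $C$ have length $0$
or $1$ modulo~$7$, and the other runs have length at most $6$. So every deletion
of more than two letters can be viewed as a deletion in $C$.

The prefixes of $W$ of length at least $7$ have $\eta\ge2$. More precisely,
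those that end in $C$ have $\eta\ge5N-1-|C|$, and those that extend beyond $C$
have $\eta\ge\eta(W)-1$. The moves from $W$ are of four kinds.
\begin{enumerate}
\item Deleting one $\tb$, or several $\ta$'s, gives value $0$ by
Lemma~\ref{lem:zero}.
\item Deleting $\tb^2$, or one $\ta$ other than the first letter, gives a ballot
word.
\item Deleting $\tb^{7k}$ gives $\eta=7(m-k)\ne0$. If $k<m$, the same prefix
bounds show that the result is a ballot word. If $k>m$, the result encodes the
corresponding option of $P$.
\item After deleting the first letter, we remove leading cubes by
Lemma~\ref{lem:cube}. If Bob has a coupon $\gamma$, this removes $U$ and leaves
$\eta=7(m-\gamma)$. The result is a ballot word if $\gamma<m$, and it encodes the
coupon option of $P$ if $\gamma>m$. If Bob has no coupon, this removes
$\ta\tb^6$ and leaves a ballot word with $\eta=7m-5$.
\end{enumerate}
Moves of the first two kinds exist. The values of the options of $W$ are thus
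$0$, $1$, and the numbers $g(P')+2$ for the options $P'$ of $P$.
\end{proof}

\subsection{Cascades}

A whole deletion merges two runs of the opponent, who may in turn delete the
merged run, and so on. We call such a play a \emph{cascade}. At each step, the
merged run is made of two runs placed symmetrically around the starting point.
Forced plays of this kind appear in the proof of \cite[Thm.~7]{DMPR}. Ours are
not forced, but every way of leaving them has value $0$.

\begin{lemma}\label{lem:cascade}
Let $P_1\to\dots\to P_r$ be a play. Assume that each $P_i$ has an option outside
this play, and that all such options have value $0$. Then $g(P_i)=1$ if the same
player moves in $P_i$ and in $P_r$, and $g(P_i)=2$ otherwise, provided that
$P_{i+1}$ is the only option of $P_i$ within the play.
\end{lemma}

\begin{proof}
We have $g(P_r)=1$, and $g(P_i)$ is the least value outside $\{0,g(P_{i+1})\}$.
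\end{proof}

The last proviso holds in every cascade, since a move cannot remove more than
one run.

\section{Unbounded Grundy values}\label{sec:unb}

In this section we consider the margin game with
\[
K_1=\{8,\,449,\,530,\,902,\,908,\,959,\,1049\},\qquad
L_1=\{8,\,902,\,908,\,959\}.
\]

\begin{theorem}\label{th:unb}
In the fifteen-rule game $G(K_1,L_1)$, every integer $n\ge1$ is the Grundy value
of a word of length $O(n)$.
\end{theorem}

A move of size $8$ is a \emph{cut}, and a run is \emph{long} if its length is at
least $902$. A position is \emph{standard} if the margin is $4$, Alice holds the
coupon $101$ and Bob holds the coupon $80$. Cuts preserve standard positions. We
first describe a game of cuts with large values. We then show that the other
moves enforce its rules.

\subsection{The blame game}

Our boards have a central $\tb$-run of length $s_0$. Going outwards, the runs on
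its left have lengths $x_1,x_2,\dots$ and those on its right have lengths
$y_1,y_2,\dots$. Odd indices belong to Alice and even indices to Bob. For
$n\ge1$, the initial board has $s_0=959$ and
\[
\begin{array}{rcccc}
x&=&(900,900)&(900,900,900,900,892,899)^n&(900)^{14},\\
y&=&(149,59)&(59,8,8,59,67,60)^n&(59,61).
\end{array}
\]
The $n$ groups of six indices are the \emph{blocks}, numbered $0,\dots,n-1$ from
the center. The last twelve runs of $x$ are \emph{spare}.

Put $s_i=x_i+y_i$ whenever $y_i$ exists. An index $i\ge0$ is a \emph{fault} if
$s_i\notin\{908,959,1049\}$. Let $f$ be the first fault. The board \emph{blames}
the owner of $f$ if $s_f\ge902$, and the other player if $s_f<902$. The only
fault of the initial board is its last index, with sum $961$, so this board
blames Bob. In the \emph{blame game}, the blamed player must make a cut after
which the board blames the opponent.

\begin{lemma}\label{lem:blame}
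The initial board has Grundy value $n$ in the blame game.
\end{lemma}

\begin{proof}
A partial cut at index $i$ lowers $s_i$ by $8$ and changes no other sum. A whole
cut at index $i$ leaves the sums before $i-1$ unchanged. A player who lowers a
sum $959$ or $1049$ before the first fault remains blamed, and so does Bob if he
lowers the first fault from $961$ or $960$.

Describe a block by its first four sums, minus $900$. An untouched block before
the first fault is $(59,8,8,59)$. Each player has exactly two legal moves in it:
to delete his or her run of length $8$, or to cut the opposite run. The table
lists these four moves, and all the legal continuations within the block.
\[
\begin{array}{l|l}
\text{first move}&\text{continuations}\\\hline
\text{Bob: }(67,59,67,60)&\text{none}\\
\text{Bob: }(59,0,8,59)&\text{none}\\
\text{Alice: }(59,67,67,60)&(59,59,67,60)\to(59,59,59,60)\\
\text{Alice: }(59,8,0,59)&(67,59,59,60)\to(59,59,59,60)\\
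&(59,0,0,59)\to(59,59,59,60)
\end{array}
\]
Indeed, in the first two rows Alice can repair the first fault, but this gives
$(59,59,67,60)$, which still blames her. In the state $(59,59,59,60)$, Bob has no
legal move within the block. In every state of the table, cuts further out do
not change the first fault.

So a position of the blame game has a first modified block $j$, in one of these
states. Its options are those of the table, together with the first moves in the
blocks $j'<j$. We claim that a first move in block $j$ gives value $j$. By
induction, the earlier blocks offer each player exactly the values
$0,\dots,j-1$. The states without continuation therefore have value $j$, and the
three states leading to $(59,59,59,60)$ have value $j+1$. The two first moves of
Alice then have value $j$, which proves the claim. The options of the initial
board thus have the values $0,\dots,n-1$.
\end{proof}

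\subsection{The moves that are not cuts}

Call a board \emph{tame} if it is obtained from a position of the blame game by
at most four arbitrary cuts of each player. In the blame game we always have
$s_0=959$, $s_1=1049$ and $x_i\in\{892,899,900\}$. For $i\ge2$, either $y_i=8$
or $59\le y_i\le67$. The runs of length $8$ come in pairs, at indices $2i$ and
$2i+1$, and deleting one of them merges the other into a longer run. Hence a
tame board has the following properties.
\begin{enumerate}
\item[(T1)] The central run is the only long run, $927\le s_0\le959$, and
$1017\le s_1\le1049$. Every run has length at most $149$ or at least $860$.
\item[(T2)] Let $i\ge2$. If $y_i=8$, then $s_i\in\{907,908\}$ or $s_i\le900$.
Otherwise $919\le s_i\le967$. So no sum equals $902$. Moreover
$s_{2i}=s_{2i+1}$ whenever $i\ge1$ and neither index is a fault.
\item[(T3)] The last index of $y$ is a fault, since its sum is $0$ or $1$
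modulo~$8$ and lies in $[919,967]$.
\end{enumerate}

\begin{lemma}\label{lem:exits}
From a standard position with a tame board, the moves other than cuts lead to
exactly the following sets of values.
\[
\begin{array}{l|c|c}
\text{blamed player}&\text{Alice to move}&\text{Bob to move}\\\hline
\text{Alice}&\{0,2\}&\{0,1\}\\
\text{Bob, with }s_0=959&\{0,1\}&\{0,2,3\}\\
\text{Bob, with }s_0<959&\{0,1\}&\{0,3\}
\end{array}
\]
\end{lemma}

\begin{proof}
We use three kinds of positions of value $0$. The six spare $\ta$-runs suffice
for all the replies below.
\begin{enumerate}
\item[(a)] \emph{Alice is to move, the margin exceeds $530$, and no run is
long.} She has no move.
\item[(b)] \emph{Bob is to move and no $\tb$-run is long.} Any move of his has
size at most $80$. Alice then deletes $530$ letters from a spare run, and he has
no move.
\item[(c)] \emph{Bob is to move, the margin is at least $445$, and there is just
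one long $\tb$-run, of length at most $967$.} Any move of his destroys this long
run and leaves a margin at most $514$. Alice deletes $530$ letters from a spare
run and reaches~(b).
\end{enumerate}

\emph{The cascade.} Let Bob play on the tame board with margin
$m\in\{4,25,97\}$. He has a partial deletion of size at least $902$, and every
such deletion leads to~(a). If $s_0=959$, he can also delete the central run.
Follow the resulting cascade for as long as the merged run is long. By (T2),
Bob's margin at each later turn is $m+1049-959\in[94,187]$. Alice's margin is
first $959-m$, and afterwards lies in $[721,865]$. So both players can only
delete at least $902$ letters from the merged run. A partial deletion is always
available, of size $959$ at Alice's first turn and of size $902$ afterwards. It
leads to (a) or~(b), and so does a whole deletion that creates no long run. A
whole deletion is available exactly when the index is not a fault. Hence the
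last player to hold a long run is the blamed player. By
Lemma~\ref{lem:cascade}, deleting the central run gives value $1$ if Alice is
blamed, and value $2$ if Bob is.

If $m=97$, or if $m=25$ and Bob has no coupon, he has no other kind of move. His
position then has
\begin{equation}\label{eq:call}
\text{value $2$ if Alice is blamed, and value $1$ if Bob is blamed.}
\end{equation}

\emph{Alice to move.} Her deletions of sizes $449$ and $530$ are partial and
lead to~(c). Her coupon leaves margin $97$, and \eqref{eq:call} applies. This
gives the first column.

\emph{Bob to move.} It remains to evaluate his coupon, which leaves Alice with
margin $76$. She has three kinds of moves. A deletion of size $530$ leads
to~(c). Her coupon leaves margin $25$, and \eqref{eq:call} applies. A deletion
of size $449$ leaves margin $373$, and Bob then has the following options.
\begin{itemize}
\item Size $908$ leaves margin $535$, and gives value $0$ by~(a).
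\item Size $902$ leaves margin $529$. Alice's moves all have size $530$, are
partial, and lead to~(b). So the value is $1$.
\item Size $959$, if available, leaves margin $586$. Alice can only play in the
merged run. A partial deletion leads to~(b). A whole one has size $1049$, leaves
margin $463$, and leads to (b) or~(c). So the value is at most $1$.
\end{itemize}
Every deletion of size $449$ thus gives value $2$. After Bob's coupon, the
options of Alice therefore have the values $\{0,2\}$ if she is blamed, and
$\{0,1,2\}$ if he is. His coupon gives value $1$ or $3$ respectively, which
completes the second column.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unb}}

For a given board, let $\alpha$ and $\beta$ be the values of the standard
positions with Alice and with Bob to move. We apply Lemma~\ref{lem:exits} in
four steps. We only need the conclusions for boards that are one cut away from
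the blame game, and the argument looks at most five further cuts ahead. As the
players alternate, all the boards involved are tame.
\begin{enumerate}
\item \emph{If $s_0<959$, then $\beta=1$ and $\alpha=2$.} Bob is blamed, and
remains so after any cut. Each of his cuts leads to a position with an option of
value $1$, hence to a value other than $1$. So $\beta=1$. Each cut of Alice then
gives value $1$, so $\alpha=2$.
\item \emph{If Bob is blamed, then $\alpha=2$.} By step~1 we never have
$\beta=2$: either $s_0<959$, or Bob can reach value $2$ by cutting the central
run. So Alice has options of values $0$ and $1$, and none of value $2$.
\item \emph{If $s_0=959$ and $s_1<1049$, then $\alpha=1$ and $\beta=3$.} Alice is
blamed, and remains so after any cut outside the central run. As in step~1,
$\alpha=1$. Bob's cuts therefore give value $1$, except for the cut of the
central run, which gives value $2$.
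\item \emph{If Alice is blamed, then $\beta=3$.} We never have $\alpha=3$: either
step~2 applies, or Alice is blamed and can reach value $3$ by a cut at
index~$1$. So Bob has options of values $0$, $1$ and $2$, and none of value $3$.
\end{enumerate}

Now view a position of the blame game as a standard position, with the blamed
player to move. A cut that is illegal in the blame game gives value $2$ if Bob
makes it, and value $3$ if Alice makes it. Alice always has such a cut, at
index~$1$. By Lemma~\ref{lem:exits}, the options outside the blame game thus
have exactly the values $\{0,2,3\}$, for either player. By induction, the values
$0,1,2,\dots$ of the blame game become the values $1,4,5,\dots$ of the margin
game.

By Lemma~\ref{lem:blame}, the initial position has value $n+3$.
Theorem~\ref{th:embed} gives a word of length $O(n)$ and of value $n+5$, and its
options take all smaller values. \qed

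\section{A PSPACE-complete Grundy language}\label{sec:pspace}

We reduce from the problem of deciding whether a formula
\[
\Phi=\forall y_1\,\exists x_1\cdots\forall y_n\,\exists x_n\;
(D_1\vee\dots\vee D_J)
\]
is true, where $n,J\ge1$ and each $D_j$ is a consistent conjunction of literals.
This problem is PSPACE-complete~\cite{SM}. The players will record their truth
values in the lengths of $2n$ runs. One cascade will check that Alice plays in
order, and one further cascade for each $j$ will check $D_j$.

\subsection{The game and the initial position}

Put
\[
B=10^6,\qquad \Delta=20000,\qquad \lambda=B+270-\Delta,\qquad T=2B-30000 .
\]
In this section a run is \emph{long} if its length is at least $T$. Alice's
sizes $8$ and $17$ stand for $y=0$ and $y=1$. Six sizes of Bob stand for pairs
$(x,y)$:
\[
\begin{array}{c|cc}
&x=0&x=1\\\hline
y=0&8&5,\ 11\\
y=1&17&14,\ 20
\end{array}
\]
There are nine consistent conjunctions of literals in $x$ and $y$. Number them
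$0,\dots,8$, with $0$ for the empty one. Let $E_i$ be the set of those of the six
sizes that satisfy conjunction $i$. Define
\begin{align*}
S_\ta&=\{2B+30i:0\le i\le18\}\cup
       \{2B+1208+30i-k:0\le i\le8,\ k\in\{8,17\}\},\\
S_\tb&=\{2B+30i:0\le i\le18\}\cup
       \{2B+1208+30i-k:0\le i\le8,\ k\in E_i\},\\
K_2&=\{8,17,\Delta,\Delta+6,T\}\cup S_\ta,\qquad
L_2=E_0\cup\{\Delta,\lambda,T\}\cup S_\tb .
\end{align*}
All these sizes are congruent to $2$, and none depends on $\Phi$. Both $S_\ta$
and $S_\tb$ lie in $[2B,2B+1500]$. The elements of $E_0$ differ by less than
$30$, so for $k\in E_0$ and $0\le i\le8$,
\begin{equation}\label{eq:test}
2B+1208+30i-k\in S_\tb\iff k\in E_i .
\end{equation}

Let $f_j=-(2n+4)(J+j)$ for $1\le j\le J$, and let $f_0=-6(2n+4)J$. The runs of
the board are numbered from $2f_0-2n-2$ to $2n+10$. Odd runs consist of $\ta$'s
and even runs of $\tb$'s. Each run has length $B$, with the following
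exceptions, where $1\le j\le J$ and $1\le t\le n$.
\[
\begin{array}{l|l}
\text{runs}&\text{length}\\\hline
1,\dots,2n&B+1208\\
2n+1&B+\Delta+3000\\
f_j-1\text{ and }f_j&B+270\\
2f_j-2t-1\text{ and }2f_j-2t&B+30\,i(j,t)\\
f_0&\lambda\\
2f_0-2n-1&B-3000\\
2f_0-2n-2&B+3000
\end{array}
\]
Here $i(j,t)$ is the number of the conjunction formed by the literals of $D_j$
in $x_t$ and $y_t$. All the listed runs are distinct, and those of the first four
rows lie to the right of $f_0$. The runs after $2n+2$ are \emph{spare}. In the
initial position $P_\Phi$, Alice is to move with margin $1$ and holds the coupon
$\lambda+6$. Bob has no coupon.

\begin{lemma}\label{lem:window}
Suppose that Alice is to move and holds her coupon, that no run is long, that
all $\ta$-runs are longer than $B/2$, and that two $\tb$-runs are longer than
$\lambda$. If the margin is $1$ or $4$, her coupon gives value $0$. If the margin
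is larger, the position has value $0$.
\end{lemma}

\begin{proof}
In the first case, the coupon leaves a margin greater than $\lambda$, and Bob has
no move. In the second case, Bob answers each move by a partial deletion of size
$\lambda$. His answer to the coupon is legal because Alice's margin was at least
$7$, and the exchange lowers that margin by $6$. After his answer to a deletion,
her margin exceeds $\lambda-\Delta-6$, so she can never delete again. No run
disappears in this play. Alice has at most two moves, and Bob answers both.
\end{proof}

So, unless he deletes a whole run, Bob must leave margin $1$ or $4$ in order to
avoid value $0$. Suppose that Alice has just played $k\in\{8,17\}$. Bob may then
play $k$ or $k+3$ if her margin was $1$, and $k$ or $k-3$ if it was $4$. In other
words, he must copy her value of $y$, and he chooses $x$ freely. If she has
played $\Delta$, he must play $\Delta$.

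\subsection{The script and its cascades}

For $0\le j\le J$ and $f_j<p\le2n+2$, let $\sigma_j(p)$ be the sum of the current
lengths of the runs $p$ and $2f_j-p$. We say that $p$ is a \emph{fault of
$\sigma_j$} if $p$ is odd and $\sigma_j(p)\notin S_\ta$, or if $p$ is even and
$\sigma_j(p)\notin S_\tb$. On the initial board, no $p\le0$ is a fault, and every
$p\in[1,2n]$ is a fault because $\sigma_j(p)\equiv1$. Moreover,
\[
\sigma_0(2n+1)=2B+\Delta,\qquad \sigma_0(2n+2)=2B+3000 .
\]

The \emph{script} is the following pattern of $2n+2$ moves. For $1\le p\le2n+1$,
move $p$ is a deletion in run $p$ or in run $2f_0-p$. For odd $p<2n$, its size is
$8$ or $17$. For even $p$, its size is one of the two that leave margin $1$
or~$4$. For $p=2n+1$, its size is $\Delta$. After move $p$, the first fault of
$\sigma_0$ is $p+1$. In the last move, Bob deletes $\Delta$ letters from a run
$f_j$ with $j\ge1$, which then has length $\lambda$.

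A board is \emph{scripted} if it is reached by an initial part of the script,
then at most one arbitrary deletion of size at most $\Delta+6$, and then possibly
a deletion by Alice in a spare run.

\begin{lemma}\label{lem:check}
Let Bob be to move on a scripted board, with margin $m\le\Delta+6$, while Alice
holds her coupon. Suppose that run $f_j$ has length $\lambda$. Then $\sigma_j$
has a fault. Deleting run $f_j$ gives value $1$ if the first fault is odd, and
value $2$ if it is even.
\end{lemma}

\begin{proof}
The sums $\sigma_0(2n+2)$ and $\sigma_j(2n+1)$, for $j\ge1$, are always either
greater than $2B+2900$ or less than $2B$. So these indices are faults. Up to and
including the first fault, every sum is at least $2B-\Delta-6>T$.

We claim that, for every $q$ before the first fault,
\begin{equation}\label{eq:drift}
\Bigl|\sum_{f_j<p\le q}(-1)^p\bigl(\sigma_j(p)-2B\bigr)\Bigr|\le2000 .
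\end{equation}
The case $q=2n+1$ requires $j=0$ and $\sigma_0(q)=2B$, so we may assume that
$q\le2n$. The initial excesses over $B$ come in equal pairs on adjacent runs.
They cancel, except perhaps for run $f_j-1$ and for the two outermost runs,
which contribute at most $270+270+1208$. Every index $p\in[1,q]$ was initially a
fault, so $\sigma_j(p)$ has been lowered. With at most one exception, this was
done by move $p$ of the script. The alternating sums of the sizes of these moves
are at most $20$ in absolute value, since Alice's margins stay in $\{1,4\}$.
Finally, if the arbitrary deletion affects one of the sums, its size is at most
$20$, since otherwise that sum would be below $2B$. This proves the claim.

Follow the cascade from $f_j$ up to the first fault. By \eqref{eq:drift}, Alice's
margins are within $2000$ of $\lambda-m$, and so lie between $\Delta+6$ and
$\lambda+2000$. Bob's margins are within $2000$ of $2B-\lambda+m$, and so lie
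between $\lambda$ and $T-6$. Hence deletions can only be made in the merged run.
The partial deletion of size $T$ is always legal, and the whole deletion is legal
exactly when the index is not a fault. There are three ways to leave the cascade.
\begin{itemize}
\item A partial deletion by Bob gives value $0$ by Lemma~\ref{lem:window}.
\item A partial deletion by Alice leaves no long run and a margin at least
$T-\lambda-2000>\lambda$. Bob has no move.
\item If Alice plays her coupon, any reply of Bob has size at most $\lambda$ and
leaves an $\ta$-run longer than $T$. She deletes $T$ letters from it, and Bob has
no move.
\end{itemize}
All three give value $0$, and Lemma~\ref{lem:cascade} applies.
\end{proof}

\begin{proposition}\label{prop:qbf}
We have $g(P_\Phi)=1$ if and only if $\Phi$ is true.
\end{proposition}

\begin{proof}
Consider the \emph{reduced game}, in which moves to positions of value $0$ are
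forbidden. Its $\PP$-positions are the positions of value $1$. By
Lemma~\ref{lem:window}, $g(P_\Phi)\ne0$. On scripted boards, the same lemma has
three further consequences. Alice's coupon is forbidden when her margin is $1$
or $4$. Her deletions are then allowed, since Bob could answer by deleting
$\lambda$ letters from a spare run. Finally, a partial deletion by Bob is allowed
exactly when it leaves margin $1$ or $4$. We must show that Bob wins the reduced
game if and only if $\Phi$ is true.

Suppose that $\Phi$ is true. Bob follows the script for as long as Alice does.
He plays move $2t$ in run $2t$, and chooses $x_t$ according to a winning strategy
for $\Phi$. If Alice leaves the script at move $p$, then $p$ is still a fault of
$\sigma_0$, and no even index before $p$ is a fault. Bob deletes run $f_0$ and
wins by Lemma~\ref{lem:check}. Otherwise, he plays the last move of the script in
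a run $f_j$ such that $D_j$ is satisfied. By \eqref{eq:test}, $\sigma_j$ has no
even fault up to $2n$. Alice's next move does not change this, and $2n+1$ remains
a fault. Bob deletes run $f_j$ and wins.

Suppose that $\Phi$ is false. Alice follows the script, plays each of her moves
$p$ in run $p$, and chooses the $y_t$ according to a strategy refuting $\Phi$.
She reads $x_t$ from the size of move $2t$. After each of her moves the first
fault of $\sigma_0$ is even, so deleting run $f_0$ loses for Bob. As soon as he
leaves the script by another move, or completes the script, Alice deletes
$\Delta+6$ letters from a spare run. We check that this gives value $1$.

The margin now exceeds $\Delta$, so Bob can only play size $\lambda$. He has
partial deletions of this size, and they give value $0$. A whole deletion can
only concern run $f_0$, or run $f_j$ if he has completed the script there. The
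first fault of $\sigma_0$ is even, since Bob has not repaired his fault and no
earlier odd sum has changed. If the script was completed at $f_j$, then
$\sigma_j$ has no odd fault before $2n+1$. Choose $t$ such that $(x_t,y_t)$
violates $D_j$. Then $2t$ is a fault of $\sigma_j$: by \eqref{eq:test} if move
$2t$ was played in run $2t$, and because $\sigma_j(2t)\equiv1$ otherwise. So each
whole deletion gives value $2$, by Lemma~\ref{lem:check}. The position has value
$1$, and Alice wins.
\end{proof}

\subsection{One game for both constructions}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $F=10^7\equiv1$, $K=K_2\cup FK_1$ and $L=L_2\cup FL_1$. We take the game
$G(K,L)$. Item~(i) is Lemma~\ref{lem:zero}.

In a position of Section~\ref{sec:unb}, multiply the run lengths, the margin and
the coupons by $F$. All later margins are multiples of $F$, so the sizes of
$K_2\cup L_2$ are never legal. The value is unchanged, and (ii) follows from
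Theorem~\ref{th:embed} as before.

Every position examined in the present section has all its runs shorter than
$F$, so the additional sizes are not available there. Hence the proof of
Proposition~\ref{prop:qbf} also holds for $(K,L)$. The board of $P_\Phi$ has
$O(nJ)$ runs of bounded length. By Theorem~\ref{th:embed}, we obtain in
polynomial time a word that has value $3$ if and only if $\Phi$ is true.
Membership in PSPACE follows from a depth-first search of the game tree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:P}]
Let $G$ be the game of Theorem~\ref{th:main}, and obtain $G'$ by doubling all its
exponents. Let $d$ be the morphism that doubles each letter. In a word
$d(u)\,\ta\tb\,d(v)$, the two middle letters lie in runs of odd length, which
never disappear in $G'$. This word is thus the sum of the positions $u$ and $v$
of $G$. In $G$, the word $\ta\ta\tb$ has value $3$, since its options $\ta\tb$,
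$\tb$ and $\ta\ta$ have values $0$, $1$ and $2$. So
$d(u)\,\ta\tb\,d(\ta\ta\tb)$ is a $\PP$-position of $G'$ exactly when $u$ has
value $3$ in $G$.
\end{proof}

\section{Regularity is undecidable for general rules}\label{sec:und}

A rewrite game is \emph{strongly terminating} if each of its rules shortens the
word. For such games, it is undecidable whether a given regular language
contains a winning position \cite[Thm.~24]{DMPR}. The next statement is
\cite[Conjecture~35]{DMPR}. The alphabet is now part of the input.

\begin{theorem}\label{th:und}
It is undecidable whether the winning positions of a strongly terminating game
form a regular language. This holds even for games whose Grundy values are all
$0$ or $1$.
\end{theorem}

\begin{proof}
We use deterministic machines whose head sweeps back and forth between two end
markers $\$$. Each state has a direction. A partial function
$\delta(q,x)=(q',y)$ rewrites the tape and keeps the direction. At a marker, the
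machine adds a blank $\square$ and passes from $q$ to a state $\bar q$ of the
opposite direction. It halts when $\delta$ is undefined. Such a machine simulates
a Turing machine by marking the scanned cell, so it is undecidable whether it
halts from the empty tape.

As in Bennett's reversible simulation~\cite{Ben}, each step will leave a record
on the tape. We add \emph{padding symbols} $\#$, $h_{q,x}$ and $h_q$. Every
symbol $z$ other than a state has two copies, $\lf z$ and $\rt z$, used on the
left and on the right of the head. For a right-moving state $q$, the \emph{steps}
are
\[
q\rt{x}\Rightarrow\lf{y}\,\lf{\#}\,\lf{h_{q,x}}\,q',\qquad
q\rt{z}\Rightarrow\lf{z}\,\lf{\#}\,\lf{\#}\,q,\qquad
q\rt{\$}\Rightarrow\bar q\,\rt{h_q}\,\rt{\square}\,\rt{\$},
\]
where $\delta(q,x)=(q',y)$ and $z$ is a padding symbol. For left-moving states
we take the mirror images. Let $D=\{c_0,c_1,\dots\}$ be the set of successive
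configurations from $c_0=\lf{\$}q_0\rt{\$}$, where $q_0$ is right-moving. The
game has two more letters, $\star$ and $\bot$, and the rules
\[
v\to u\star\quad\text{for each step }u\Rightarrow v,\qquad
\star\to\varepsilon,\qquad c_0\to\bot .
\]
It is strongly terminating.

Distinct rules have distinct left-hand sides, thanks to the records. Two
different occurrences of left-hand sides cannot share their state letter, and
the arrows prevent any other overlap. So any two moves commute. By induction,
all maximal plays from a word $w$ have the same length, and $\g(w)$ is the parity
of this length.

Let $\nu(w)$ be the number of occurrences of words of $D$ in $w$, once the stars
are erased. Consider a play in which stars are always deleted first. A move
$v\to u\star$ preserves $\nu$. Indeed, the state letter of $v$ lies in an
occurrence of some $c_{i+1}$ exactly when the state letter of $u$ lies in an
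occurrence of $c_i$. It cannot lie in an occurrence of $c_0$ before the move, and
occurrences around other state letters are not affected. A move $c_0\to\bot$
lowers $\nu$ by one, and $\nu=0$ at the end of the play. Each move $v\to u\star$
is paired with the deletion of its star, so
\[
\g(w)=\bigl(|w|_\star+\nu(w)\bigr)\bmod2 .
\]

If the machine halts, then $D$ is finite, and a finite automaton computes $\g$.
Suppose that it does not halt. Intersect the winning positions with the regular
set of words $\lf{\$}\,q\,r\,\rt{\$}$, where $q$ is left-moving and $r$ consists
of right copies of symbols other than $\$$. We obtain exactly the configurations
at the end of the leftward sweeps. There are infinitely many, and each sweep at
least triples the number of symbols between the markers. By the pumping lemma,
this language is not regular.
\end{proof}

In particular, no algorithm recognizes the rewrite games that have bounded
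Grundy values and regular Grundy languages. So \cite[Question~4]{DMPR}, which
asks for a description of these games, has no effective answer.

\section{Perspectives}

Theorem~\ref{th:unb} uses fifteen rules, and we have not proved that the values
of $\{\ta,\ta^2,\tb,\tb^2\}$ itself are unbounded. Our method needs rules for
long blocks of both letters. It therefore says nothing about the games
$\{\ta^{k_1},\dots,\ta^{k_r},\tb\}$, and in particular about
$\{\ta,\ta^4,\tb\}$ \cite[Question~14]{DMPR}. Does Theorem~\ref{th:wal} hold for
that family?

Theorem~\ref{th:und} uses general rules and an unbounded alphabet. Is regularity
of the $\PP$-positions already undecidable for taking-and-merging games? In
Sections~\ref{sec:unb} and~\ref{sec:pspace} it was enough to control carefully
chosen positions. This question would require control of all of them.

\end{document}
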